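# The Worst-Case Cost of Adding Hessian Columns to the BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partial Hessian method of Byrd, Schnabel, and Shultz, which follows each BFGS update with an update based on $q$ columns of the $n\times n$ Hessian. The cases $q=0$ and $q=n$ are the BFGS method and Newton's method. With a Wolfe line search, on uniformly convex functions of condition number $\kappa$, these two methods reduce the error in $f$ by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ and $O(\kappa^2\ln(1/\varepsilon))$ iterations. We show that the intermediate methods can be far slower than both. Let $m=\min\{q,n-q+1\}$. For fixed $n$, large $\kappa$, and $\varepsilon$ sufficiently small depending on $\kappa$, the method needs $O(\kappa^{m+1}\ln(1/\varepsilon))$ iterations, however the columns are chosen. If $2q\ne n+1$, a periodic choice of columns attains this bound. For the cyclic choice of the original implementation, with $2\le q\le n-1$, we prove a lower bound of order $\kappa^{m}\ln(1/\varepsilon)$. The examples use $B_0=I$, exact line searches, and exact Hessian columns. They are smooth, but their third derivatives are not uniformly bounded. Finally we give an inexpensive determinant test that restores a bound of order $(q+1)\kappa\ln(1/\varepsilon)$, and that rejects only finitely many updates if the Hessian is Lipschitz continuous.

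## 1. Introduction

This paper concerns the number of iterations that a parallel quasi-Newton method may need for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x), \tag{1.1}$$

where $\mu I\preceq\nabla^2f(x)\preceq LI$ and $\kappa=L/\mu$.

Byrd, Schnabel, and Shultz [1988] proposed using spare processors to evaluate $q$ columns of the Hessian at each iterate. The columns enter the Hessian approximation through a multiple secant update (Schnabel [1983]), made after the usual BFGS update. They proved that global and superlinear convergence on uniformly convex functions survive for any choice of columns. In their experiments, average performance lay between that of the BFGS method and that of Newton's method.

It is natural to ask whether the worst case also lies between these two. The extra information is exact and current, so one might expect it to do no harm. We show that each column can multiply the worst-case number of iterations by a factor of order $\kappa$, until $q$ reaches about $n/2$. Beyond that point the bound falls again, to $\kappa^2$ at $q=n$. Table 1.1 illustrates this for one of the dimensions used in the original experiments.

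**Table 1.1 -- Exponent of $\kappa$ in the Worst-Case Iteration Count, $n=20$**

| $q$ | 0 | 1 | 2 | 3 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|
| Worst choice of columns | $\le1$ | 2 | 3 | 4 | 6 | 11 | 7 | 2 |
| Lower bound for cyclic columns | -- | -- | 2 | 3 | 5 | 10 | 6 | 2 |

For the BFGS method itself, global convergence on convex functions is due to Powell [1976]. Explicit rates were obtained by Rodomanov [2024] and by Jin, Jiang, and Mokhtari [2024], who proved the bound that is linear in $\kappa$. Our upper bounds extend their argument, which rests on the potential function of Byrd and Nocedal [1989].

Updates that use Hessian-vector products have been analyzed by Gao and Goldfarb [2018], Rodomanov and Nesterov [2021], Jin, Koppel, Rajawat, and Mokhtari [2022], and Liu, Chen, and Luo [2023]. The explicit superlinear rates in this line of work rely on a bound on the variation of the Hessian. We ask instead what can be guaranteed in terms of $\kappa$ alone. Mascarenhas [2008] and Jarre and Toint [2016] showed that Newton's method with a line search can converge to a nonstationary point. From the latter paper we take the device of changing the Hessian at the iterates without disturbing the line searches. We know of no earlier lower bound for the partial Hessian method.

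In Section 2 we state the method and prove the upper bounds. Section 3 contains the main contribution, a construction showing that these bounds are sharp. In Section 4 we give a safeguard that removes the bad behavior. Section 5 summarizes the results and lists some open questions.

## 2. Upper Bounds for the Partial Hessian Method

### 2.1 The Method

We write $g_k=\nabla f(x_k)$, $H_k=B_k^{-1}$, and $\Delta_k=f(x_k)-\min f$. Norms are Euclidean. The iteration stops if $g_k=0$.

---

**Algorithm 2.1 -- Partial Hessian Method**

Given $x_0$, a positive definite $B_0$, and $q\in\{0,\dots,n\}$. At iteration $k$:

{ line search } Choose $\lambda_k>0$ so that $s_k=-\lambda_kH_kg_k$ and $x_{k+1}=x_k+s_k$ satisfy

$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k. \tag{2.1}$$

{ step update } With $y_k=g_{k+1}-g_k$, set

$$\bar B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

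{ column update } Choose $U\in\mathbf R^{n\times q}$ of full rank. With $A=\nabla^2f(x_{k+1})$ and $\bar B=\bar B_{k+1}$, set

$$B_{k+1}=\bar B-\bar BU(U^T\bar BU)^{-1}U^T\bar B+AU(U^TAU)^{-1}U^TA. \tag{2.3}$$

---

The update (2.3) depends on $U$ only through its range $S_{k+1}$, so we may take the columns of $U$ to be orthonormal. The update (2.2) has the same form, with $U=s_k/\|s_k\|$ and with $A$ the mean Hessian along the step.

**Assumptions 2.1.**

(1) The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbf R^n$, with $\mu>0$.

(2) The line search parameters satisfy $0<\alpha<1/2$ and $\alpha<\beta<1$.

### 2.2 Bounds on the Number of Iterations

For a positive definite matrix $M$ of order $l$, let $\Psi(M)=\operatorname{tr}M-\ln\det M-l\ge0$.

**Lemma 2.1.** Let $B$ be positive definite, let $A$ be positive semidefinite, and let $U$ have $q$ orthonormal columns with $U^TAU$ positive definite. Let $B_+$ be the result of applying (2.3) to $B$. Then $B_+$ is positive definite, $B_+U=AU$, and

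$$\frac{\det B_+}{\det B}=\frac{\det(U^TAU)}{\det(U^TBU)},\qquad \operatorname{tr}B_+\le\operatorname{tr}B-\operatorname{tr}(U^TBU)+q\|A\|. \tag{2.4}$$

Consequently

$$\Psi(B_+)\le\Psi(B)-\Psi(U^TBU)+q(\|A\|-1)-\ln\det(U^TAU). \tag{2.5}$$

**Proof.** The identity $B_+U=AU$ is immediate. Use an orthonormal basis that begins with the columns of $U$. The leading block of $B_+$ is $U^TAU$, and its Schur complement is the same as that of the leading block of $B$. This gives positive definiteness and the determinant formula. The matrix subtracted in (2.3) is positive semidefinite with leading block $U^TBU$. The matrix added has rank $q$ and is $\preceq A$. This gives the trace bound. □

For the step update, define

$$a_k=\frac{\|g_k\|^2}{g_k^TH_kg_k},\qquad w_k=\frac{\lambda_k}{(1-\beta)a_k}.$$

We have $B_ks_k=-\lambda_kg_k$, $\|y_k\|^2\le L\,y_k^Ts_k$, and $y_k^Ts_k\ge-(1-\beta)g_k^Ts_k$. Hence

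$$\operatorname{tr}\bar B_{k+1}\le\operatorname{tr}B_k-a_k+L,\qquad \det\bar B_{k+1}\ge\frac{1-\beta}{\lambda_k}\det B_k. \tag{2.6}$$

The first condition in (2.1) gives

$$\Delta_k-\Delta_{k+1}\ge\alpha(1-\beta)w_k\|g_k\|^2. \tag{2.7}$$

Let $r=\max_{k\ge1}\{q-\dim(S_k\cap S_{k+1})\}$, the largest number of new directions at any iteration. Always $r\le n-q$.

**Theorem 2.1.** Suppose that Assumptions 2.1 hold, and let $\Psi_0=\Psi(B_0/L)$. For any choice of directions and all $k\ge1$, Algorithm 2.1 satisfies both

$$\Delta_k\le\Delta_0\exp\Big(-2\alpha(1-\beta)\,e^{-\Psi_0/k}\,\frac{k}{\kappa^{q+1}}\Big) \tag{2.8}$$

and

$$\Delta_k\le\Delta_0\exp\Big(-\alpha(1-\beta)\,e^{-q-(\Psi_0+q\ln\kappa)/k}\,\frac{k}{\kappa^{r+2}}\Big). \tag{2.9}$$

**Proof.** Dividing $f$ and $B_0$ by $L$, we may assume $L=1$. Since $1-a\le-\ln a$, (2.6) gives $\Psi(\bar B_{j+1})\le\Psi(B_j)+\ln w_j$. Let $E_k$ be the total change in $\Psi$ caused by the first $k$ column updates. Then

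$$0\le\Psi(B_k)\le\Psi_0+\sum_{j<k}\ln w_j+E_k .$$

By the arithmetic-geometric mean inequality, $\sum_{j<k}w_j\ge ke^{-(\Psi_0+E_k)/k}$. Since $\|g_j\|^2\ge2\Delta_j/\kappa$, (2.7) yields

$$\Delta_k\le\Delta_0\exp\big(-2\alpha(1-\beta)\,e^{-(\Psi_0+E_k)/k}\,k/\kappa\big). \tag{2.10}$$

Write $M|S$ for the compression of a matrix $M$ to a subspace $S$. Put $A_j=\nabla^2f(x_j)$ and $D_j=-\ln\det(A_j|S_j)$, so that $0\le D_j\le q\ln\kappa$. By (2.5), the column update at $x_j$ changes $\Psi$ by at most

$$D_j-\Psi(\bar B_j|S_j).$$

Thus $E_k\le kq\ln\kappa$, which proves (2.8).

For (2.9), let $j\ge1$ and $V=S_j\cap S_{j+1}$. The matrices $B_j$ and $A_j$ agree on $S_j$, and $\bar B_{j+1}$ is bounded above by $B_j$ plus a rank one matrix of norm at most 1. Therefore

$$\det(\bar B_{j+1}|V)\le(1+\kappa)\det(A_j|V)\le2\kappa^{r+1}\det(A_j|S_j).$$

The last inequality holds because the Schur complement of $A_j|V$ in $A_j|S_j$ has order at most $r$ and eigenvalues at least $1/\kappa$. Fischer's determinant inequality now gives

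$$\Psi(\bar B_{j+1}|S_{j+1})\ge\Psi(\bar B_{j+1}|V)\ge D_j-q-\ln(2\kappa^{r+1}).$$

The terms $D_j$ telescope, so $E_k\le q\ln\kappa+k\big(q+\ln(2\kappa^{r+1})\big)$. Substitution in (2.10) proves (2.9). □

The exponent of $\kappa$ is therefore at most $1+\min\{q,n-q+1\}$. The proof charges a factor $\kappa$ to each column, which may look wasteful. We show next that it is not.

## 3. Lower Bounds

### 3.1 Statement of the Results

In this section $n\ge2$, the coordinates are numbered $0,\dots,n-1$, and $S_k$ is spanned by the unit vectors whose indices lie in a set $\Gamma_k$ of size $q$. It is convenient to have $\Gamma_0$ defined too, although it is not used by the algorithm.

The mechanism is as follows. A column update can move a large eigenvalue of $H_k$ from an unsampled coordinate to a sampled one, multiplying it by about $\kappa$ on the way. With $p$ columns, this can sustain a pipeline of eigenvalues of orders $\kappa,\kappa^2,\dots,\kappa^p$. The step update removes only the largest, and does so after a step that is nearly orthogonal to the gradient. The next column update refills the pipeline.

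We say that $\{\Gamma_k\}$ *supports a pipeline of length* $p\ge1$ if there are an integer $T$ and, for each $k$, distinct indices $h_{k,1},\dots,h_{k,p}\in\Gamma_k\setminus\{0\}$ with the following properties.

(P1) $h_{k,j}\notin\Gamma_{k+1}$ for $j<p$.

(P2) Every index $i\neq0$ occurs as $h_{k,p}$ in any $T$ consecutive values of $k$.

(P3) Either $0$ belongs to no $\Gamma_k$, or $0$ belongs to at least one of any $T$ consecutive sets $\Gamma_k$. We put $\chi=1$ in the first case and $\chi=0$ in the second.

**Theorem 3.1.** Let $\{\Gamma_k\}$ support a pipeline of length $p$, and let $\alpha,\beta$ be as in Assumptions 2.1. There are $C$ and $\kappa_0$, depending only on $n$ and $T$, such that for each $\kappa\ge\kappa_0$ there is an $\varepsilon_0>0$ with the following property. For every $N\ge p$ there are a $C^\infty$ function $f$ with $(4/\kappa)I\preceq\nabla^2f\preceq4I$, and a point $x_0$, for which Algorithm 2.1 with $B_0=I$ and exact line searches satisfies (2.1) for $k<N$, and

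$$\Delta_p=\varepsilon_0\Delta_0,\qquad \Delta_{k+1}\ge(1-C\kappa^{-p-1})\Delta_k\quad(p\le k<N). \tag{3.1}$$

Let $N(\kappa,\varepsilon)$ be the largest number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$ from $B_0=I$. The maximum is over all $f$ satisfying Assumptions 2.1 with $L=4$ and $\mu=4/\kappa$, all $x_0$, and all steplengths satisfying (2.1). By the *cyclic rule* we mean $\Gamma_k=\{(k-1)q+1,\dots,kq\}$ modulo $n$.

**Corollary 3.1.** Let $1\le q\le n$ and $m=\min\{q,n-q+1\}$. There is a constant $C'$, depending only on $n,\alpha,\beta$, such that the following hold for all large $\kappa$ and all $\varepsilon$ sufficiently small depending on $\kappa$.

(a) For every choice of directions, $N(\kappa,\varepsilon)\le C'\kappa^{m+1}\ln(1/\varepsilon)$.

(b) If $2q\ne n+1$, there is a periodic choice of columns with $N(\kappa,\varepsilon)\ge\kappa^{m+1}\ln(1/\varepsilon)/C'$.

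(c) If $2\le q\le n-1$, the cyclic rule has $N(\kappa,\varepsilon)\ge\kappa^{m}\ln(1/\varepsilon)/C'$.

We first analyze a *model iteration*. This is Algorithm 2.1 with exact line searches on a function $F$, but with prescribed matrices $A_k$ in place of $\nabla^2F(x_k)$ in (2.3). In Section 3.4 we alter $F$ so that the $A_k$ become its true Hessians.

### 3.2 The Prescribed Columns

Represent $H_k$ as the Gram matrix of vectors $X_0,\dots,X_{n-1}$ in a Hilbert space. These may be thought of as the rows of a factor of $H_k$. Similarly, let $\bar X_0,\dots,\bar X_{n-1}$ represent $\bar H_k=\bar B_k^{-1}$. A *new* vector means a unit vector orthogonal to all vectors used before it. The inverse form of (2.3) is

$$H_+=PHP^T+U(U^TAU)^{-1}U^T,\qquad P=I-U(U^TAU)^{-1}U^TA. \tag{3.2}$$

Let $t$ be a large parameter. Put $\theta_{k,j}=1$ for $j<p$ and $\theta_{k,p}=\theta_k$, where $\theta_k\neq0$ is chosen below. For $k\ge1$, write $h_j=h_{k,j}$ and $h_j'=h_{k-1,j}$, and define $A_k$ by

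$$z^TA_kz=\Big(\frac{z_{h_1}}{\theta_{k,1}t}-\chi z_0\Big)^2+\sum_{j=2}^p\Big(\frac{z_{h_j}}{\theta_{k,j}t}-z_{h'_{j-1}}\Big)^2+\sum_{i\notin\{h_1,\dots,h_p\}}z_i^2. \tag{3.3}$$

By (P1) and (P3), the indices $h'_1,\dots,h'_{p-1}$ lie outside $\Gamma_k$, and so does $0$ if $\chi=1$. Hence the principal submatrix of $A_k$ on $\Gamma_k$ is diagonal. By (3.2), the column update at $x_k$ is

$$X_{h_1}=\theta_{k,1}t\,(\chi\bar X_0+\nu_1),\qquad X_{h_j}=\theta_{k,j}t\,(\bar X_{h'_{j-1}}+\nu_j)\quad(2\le j\le p), \tag{3.4}$$

where the $\nu_j$ are new. The other $X_i$ with $i\in\Gamma_k$ are new, and $X_i=\bar X_i$ for $i\notin\Gamma_k$.

The matrix $A_k$ is a direct sum of blocks of order one or two. The former equal $1$ or $\sigma^{-2}$, and the latter have trace $2+\sigma^{-2}$ and determinant $\sigma^{-2}$, where $\sigma\in\{t,|\theta_k|t\}$. Thus, if $\Theta^{-1}\le|\theta_k|\le\Theta\le t$,

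$$(3\Theta^2t^2)^{-1}I\preceq A_k\preceq3I. \tag{3.5}$$

We take $\theta_k=1$ for $k<p$. For $k\ge p$, write $g_k$ as a multiple of

$$\hat g=(1,\ t^{-p}\xi_1,\ \dots,\ t^{-p}\xi_{n-1}).$$

Put $h=h_{k,p}$ and $c=\|X_0\|^2$, and note that $c$ does not depend on $\theta_k$. Let $u$ be the positive root of

$$u=|\xi_h|\,b(u),\qquad b(u)=\frac{(1+\chi u)c}{\chi(1+\chi u)c+u}, \tag{3.6}$$

and set $\theta_k=u/\xi_h$. Since $b$ is positive and decreasing, the root is unique, and it depends continuously on $c>0$ and $\xi_h\neq0$.

### 3.3 The Slow Phase

For an iteration $k\ge p$, define

$$N_j=\frac{X_{h_j}}{\theta_{k,j}t^j}-\chi X_0\qquad(1\le j\le p).$$

Let $e_j$ be the largest of $|\langle N_j,X_0\rangle|$, $\big|\|N_j\|^2-1\big|$, and $|\langle N_j,N_i\rangle|$ for $i>j$. Put $\delta=t^{-1/2}$ and $Q=\operatorname{diag}(t^{-2},1,\dots,1)$.

**Lemma 3.1.** There are $\Theta\ge1$, $C_1$, and $t_0$, depending only on $n$ and $T$, with the following property. Let $t\ge t_0$ and $F(x)=\frac12x^TQx$. Suppose that at iteration $p$ of the model iteration,

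$$\big||\xi_i|-1\big|<\delta\ \ (i\ge1),\qquad e_j<\delta\ \ (j\le p),\qquad \tfrac12<c<2,\qquad\|X_i\|<2t^{p-1}\ \ (i\ne h). \tag{3.7}$$

Then for all $k\ge p$ we have $\Theta^{-1}\le|\theta_k|\le\Theta$ and $F(x_{k+1})\ge(1-C_1t^{-2p-2})F(x_k)$.

**Proof.** Let $J=[1/8,3]$ if $\chi=1$, and $J=[1/2,3^{T+1}]$ if $\chi=0$. Call an iteration *regular* if

$$\big||\xi_i|-1\big|\le\eta\ \ (i\ge1),\qquad e_j\le\eta\ \ (j\le p),\qquad c\in J,\qquad \|X_i\|\le\delta t^p\ \ (i\ne h).$$

Here $\eta\le1/2$ is a small constant depending only on $n$ and $T$. At a regular iteration, $u$, $b=b(u)$, and $|\theta_k|$ lie between positive constants, by compactness. This defines $\Theta$. The constants in $O(\cdot)$ below depend only on $n$ and $T$, and for vectors the notation refers to the norm. We first examine one regular iteration, marking quantities at the next iteration by $+$.

*The direction.* Let $v=H_k\hat g$ and $Y=\sum_i\hat g_iX_i$, so that $v_i=\langle X_i,Y\rangle$. Put $W=\chi X_0+N_p$, so that $X_h=\theta_kt^pW$. Regularity and $\theta_k\xi_h=u$ give

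$$Y=X_0+uW+O(\delta)=(1+\chi u)X_0+uN_p+O(\delta). \tag{3.8}$$

Hence $\|Y\|=O(1)$, and

$$v_0=(1+\chi u)c+O(e_p+\delta),\qquad\langle W,Y\rangle=\chi(1+\chi u)c+u+O(e_p+\delta).$$

For small $\eta$ and large $t$, the number $\langle W,Y\rangle$ is bounded below by a positive constant, and

$$v_0/\langle W,Y\rangle=b+O(e_p+\delta). \tag{3.9}$$

So $v_h=\theta_kt^p\langle W,Y\rangle$ has exact order $t^p$, while $v_i=O(\delta t^p)$ for $i\ne h$. In particular $v^TQv=v_h^2(1+O(\delta^2))$.

*The step.* Write $g_k=\gamma\hat g$. The exact steplength is $\lambda_k=\|Y\|^2/v^TQv=O(t^{-2p})$. The decrease in $F$ is $\frac12\gamma^2\lambda_k\|Y\|^2$, whereas $F(x_k)\ge\frac12\gamma^2t^2$. Therefore

$$F(x_{k+1})\ge\big(1-O(t^{-2p-2})\big)F(x_k). \tag{3.10}$$

The new gradient is $\gamma(\hat g-\lambda_kQv)$. Its component $0$ is $\gamma(1+O(t^{-2p-2}))$, and

$$\xi_i^+=\xi_i+O(\delta)\qquad(i\ne0,h). \tag{3.11}$$

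Since the new gradient is orthogonal to $v$, we have $v_0+\xi_h^+\theta_k\langle W,Y\rangle=O(\delta)$. By (3.6), $b/|\theta_k|=1$. So (3.9) gives

$$|\xi_h^+|=1+O(e_p+\delta). \tag{3.12}$$

*The step update.* Apply (3.2) with $U=v$ and $A=Q$. Every linear combination $R$ of the $X_i$ is replaced by

$$\bar R=R-\langle R,Y\rangle Z,\qquad Z=\frac{\sum_i(Qv)_iX_i}{v^TQv}-\frac{\nu}{\sqrt{v^TQv}}, \tag{3.13}$$

where $\nu$ is new. The estimates for $v$, together with $t^{-p}\le\delta^2$, show that

$$Z=X_h/v_h+O(\delta^2)=W/\langle W,Y\rangle+O(\delta^2).$$

Three consequences follow. First,

$$\|\bar X_i\|=O(\|X_i\|)\ \text{ for all } i,\qquad\|\bar X_h\|=O(\delta^2t^p)=O(t^{p-1}). \tag{3.14}$$

Second, (3.9) gives $\bar X_0=(1-\chi b)X_0-bN_p+O(e_p+\delta)$, so

$$\|\bar X_0\|^2=(1-\chi b)^2c+b^2+O(e_p+\delta). \tag{3.15}$$

Third, let $j<p$. Both $\langle N_j,Y\rangle$ and $\langle N_j,Z\rangle$ are $O(e_j+\delta)$, so $\bar N_j=N_j+O(e_j+\delta)$. If $R=X_0$, or $R=N_i$ with $j<i<p$, then

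$$\langle\bar N_j,\bar R\rangle=\langle N_j,R\rangle-\langle R,Y\rangle\langle N_j,Z\rangle+O(e_j+\delta)=O(e_j+\delta).$$

*The column update.* By (3.4), $N_1^+=\nu_1$ and $N_{j+1}^+=\bar N_j+t^{-j}\nu_{j+1}$ for $j<p$. The vector $X_0^+$ is either $\bar X_0$ or new, and it can be new only if $\chi=0$. Hence

$$e_1^+=0,\qquad e_{j+1}^+=O(e_j+\delta)\quad(j<p). \tag{3.16}$$

*Induction.* For large $t$, iteration $p$ is regular by (3.7). Suppose that iterations $p,\dots,k$ are regular. We check the four conditions at iteration $k+1$.

By (3.7) and at most $p$ applications of (3.16), every $e_j$ is $O(\delta)$ at all iterations up to $k+1$.

By (P2) and (3.12), each $|\xi_i|$ is reset to $1+O(\delta)$ at least once in $T$ iterations. Between resets it obeys (3.11). So $|\xi_i|=1+O(\delta)$ throughout.

If $\chi=0$, then $b^2=c/|\xi_h|$, so (3.15) lies between $c$ and $3c$. By (P3), $c$ is reset to 1 at least once in $T$ iterations, and therefore stays in $J$. If $\chi=1$ and $|\xi_h|=1$, then (3.6) gives $b=u$ and $u^2=c/(1+c)$. The main term of (3.15) is then $2u^2/(1+u)$, which lies in $[1/6,1]$ for $c\in[1/8,3]$. By continuity, $c$ stays in $J$ when $\eta$ is small and $t$ is large.

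Finally, let $i\neq0$. At an iteration where $i$ is sampled, either $\|X_i\|=O(t^{p-1})$, or $i=h$ and $\|\bar X_i\|=O(t^{p-1})$ after the step, by (3.14). Until $i$ is sampled again, which takes at most $T$ iterations, each step multiplies this norm by $O(1)$. Together with (3.7) and $c\in J$, this shows that $\|X_i\|=O(t^{p-1})=O(\delta^2t^p)$ for all $i\ne h$.

None of these constants depends on $k$. So for $t\ge t_0$ iteration $k+1$ is regular, and (3.10) holds for all $k\ge p$. □

### 3.4 Construction of the Objective Function

Given $\kappa$, define $t$ by $\kappa=16\Theta^2t^2$, and let $L=4$ and $\mu=4/\kappa$. We take $\kappa_0$ so large that $t\ge\max\{t_0,\Theta,2\}$. Call a $C^\infty$ function *admissible* if the eigenvalues of its Hessians all lie in a compact subinterval of $(\mu,L)$. By (3.5), quadratics with Hessian $Q$, $I$, or $A_k$ are admissible. We join admissible functions with a standard logarithmic cutoff.

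**Lemma 3.2.** Let $F$ and $G$ be $C^\infty$ functions whose Hessians have eigenvalues in $[\mu',L']\subset(\mu,L)$, and let $\rho>0$. There is a $\rho'\in(0,\rho)$, depending only on $\rho,\mu,L,\mu',L'$, with the following property. If $F(z)=G(z)$ and $\|\nabla F(z)-\nabla G(z)\|\le L\rho'$, then some admissible function equals $G$ for $\|x-z\|\le\rho'$ and equals $F$ for $\|x-z\|\ge\rho$.

**Proof.** Fix a smooth $\zeta:\mathbf R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put $\ell=\|x-z\|$, $\Lambda=\ln(\rho/\rho')\ge1$, $\phi(x)=\zeta(\ln(\ell/\rho')/\Lambda)$, and $D=G-F$. For $\ell\ge\rho'$ we have

$$|D|\le2L\ell^2,\qquad\|\nabla D\|\le2L\ell,\qquad\|\nabla\phi\|=O\big(1/(\Lambda\ell)\big),\qquad\|\nabla^2\phi\|=O\big(1/(\Lambda\ell^2)\big).$$

Hence $\nabla^2(F+\phi D)=(1-\phi)\nabla^2F+\phi\nabla^2G+O(L/\Lambda)$. It suffices to take $\Lambda$ large. □

**Proof of Theorem 3.1.** The first $p$ steps will leave the matrix almost unchanged while the column updates fill the pipeline. For $0\le k<p$, let $H_k^*$ be the result of applying the first $k$ column updates (3.4) to $I$, with no step updates. Put $H_{-1}^*=A_0=I$. At $k=0$ no column update is made.

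We prove the following claim by descending induction on $k=p,\dots,0$.

*There are an admissible function $F_k$ and a point $z_k$ with this property. Start the model iteration on $F_k$ at iteration $k$, with $(x_k,\bar H_k)$ sufficiently close to $(z_k,H_{k-1}^*)$. Then every step satisfies (2.1), every prescribed matrix satisfies (3.5), and from iteration $p$ on, each step multiplies $F_k-\min F_k$ by at least $1-C_1t^{-2p-2}$.*

For $k=p$, take $F_p(x)=\frac12x^TQx$, and choose $z_p$ with $Qz_p=(1,t^{-p},\dots,t^{-p})$. Suppose that $(x_p,\bar H_p)=(z_p,H^*_{p-1})$. Then $\xi_i=1$ and $c=1$. Each $N_j$ has the form $\nu+t^{-1}\nu'+\cdots$, built from orthonormal vectors that are orthogonal to $X_0$ and distinct for different $j$. So $e_j\le2t^{-2}<\delta$.

By (3.4), the vector placed at $h_{l,j}$ in update $l\le p$ has norm less than $2t^{\min\{j,l\}}$, unless $j=l=p$. All other vectors have norm 1. Thus (3.7) holds. Its inequalities are strict, so it also holds nearby, and Lemma 3.1 applies. Exact steps on a quadratic satisfy (2.1) because $\alpha<1/2$.

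Now let $k<p$, and put $g'=\nabla F_{k+1}(z_{k+1})$. Choose $s\ne0$ with

$$s^Tg'=0,\qquad H_k^*A_ks=s .$$

If $k=0$, any $s$ orthogonal to $g'$ will do. If $k\ge1$, then $q\ge p\ge2$, and we can choose $s\in S_k$ orthogonal to $g'$. The second condition then follows from Lemma 2.1. For small $\tau>0$, let

$$G(x)=\tau^2\big(F_{k+1}(z_{k+1}+x/\tau)-F_{k+1}(z_{k+1})\big).$$

Then $G(0)=0$ and $\nabla G(0)=\tau g'$, and $G$ has the same Hessian bounds as $F_{k+1}$. Lemma 3.2 gives an admissible $F_k$ that equals $\frac12x^TA_kx$ for $\|x\|\ge\|s\|/2$ and equals $G$ for $\|x\|\le\rho'$. The radius $\rho'$ does not depend on $\tau$. Put $z_k=-s$.

From $(z_k,H_{k-1}^*)$ we obtain $H_k=H_k^*$, and the search direction is $s$. Since $s^T\nabla F_k(0)=0$, the exact line search ends at $0$. The decrease is $\frac12s^TA_ks$, so the first inequality in (2.1) holds strictly. The second holds for every exact step. We have $y_k=A_ks+\tau g'$, and hence $\bar H_{k+1}\to H_k^*$ as $\tau\to0$.

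The level set $\{G\le\tau^2\}$ lies within distance $O(\tau)$ of the origin. For small $\tau$ it is inside the ball of radius $\rho'$, and by convexity it is also a level set of $F_k$. The subsequent iterates are therefore scaled copies of iterates for $F_{k+1}$, with the same matrices. Fix $\tau$ so small that the claim for $k+1$ applies, with $\bar H_{k+1}$ in the interior of the neighborhood that it requires. One iteration depends continuously on $(x_k,\bar H_k)$, so the claim follows for $k$.

Run the model iteration on $F_0$ from $x_0=z_0$ and $H_0=I$. The resulting sequence does not depend on $N$, and it defines $\varepsilon_0$. Its points are distinct, and none is the minimizer. Choose disjoint balls about $x_1,\dots,x_N$ that contain neither $x_0$ nor the minimizer. In each ball, use Lemma 3.2 to replace $F_0$ near $x_k$ by the quadratic with the same value and gradient at $x_k$ and with Hessian $A_k$.

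The resulting function $f$ is admissible and has the same minimum value. Its values and gradients at $x_0,\dots,x_N$ are unchanged, so by convexity the first $N$ steps are still exact. Since $\nabla^2f(x_k)=A_k$, they are steps of Algorithm 2.1 on $f$. As $t^2=\kappa/(16\Theta^2)$, we obtain (3.1). □

### 3.5 Choices of Columns

**Proof of Corollary 3.1.** Part (a) follows from Theorem 2.1 and $r\le n-q$. By Theorem 3.1, a pipeline of length $p$ gives a lower bound of order $\kappa^{p+1}\ln(1/\varepsilon)$ for small $\varepsilon$. We use three rules.

(i) If $2q\le n$, cycle through the nonzero indices, $q$ at a time, and take $p=q$.

(ii) If $2q\ge n+2$, always sample index $0$, cycle through the others $q-1$ at a time, and take $p=n-q+1$.

(iii) For part (c), use the cyclic rule and take $p=\min\{q-1,n-q\}$.

Thus $p=m$ in (i) and (ii), and $p=m-1$ in (iii). Each rule is periodic and satisfies (P3).

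Call $i\in\Gamma_k\setminus\{0\}$ *eligible* at $k$ if $\Gamma_k\setminus\Gamma_{k+1}$ contains $p-1$ indices other than $0$ and $i$. Such an $i$ can serve as $h_{k,p}$. It suffices to show that some index is eligible at every $k$, and that every nonzero index is eligible at some $k$. Indeed, we can then use the different indices in turn in successive periods, which gives (P1) and (P2) with $T$ depending only on $n$.

When $n'$ indices are cycled $q'$ at a time, $\min\{q',n'-q'\}$ of them leave the set at each iteration. If $2q'\le n'$, consecutive sets are disjoint, and in each rule every nonzero member of $\Gamma_k$ is eligible.

If $2q'>n'$, every nonzero member of $\Gamma_k\cap\Gamma_{k+1}$ is eligible. Each cycled index lies in $q'$ of any $n'$ consecutive sets, so by periodicity it lies in two consecutive sets. The intersection can lack a nonzero member only in rule (iii), when it equals $\{0\}$. In that case $\Gamma_k\setminus\Gamma_{k+1}$ consists of $p$ nonzero indices, all of which are eligible. □

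Byrd, Schnabel, and Shultz also consider incorporating the columns one at a time, by $q$ ordinary BFGS updates. The proof of (2.8) applies to that variant, since each update increases $\Psi$ by at most $\ln\kappa$. Theorem 3.1 applies as well, because $A_k$ is diagonal on $\Gamma_k$ and so the single updates also produce (3.4). For $2q\le n$, the worst-case exponent of that variant is therefore also $q+1$.

## 4. A Determinant Safeguard

The proof of Theorem 2.1 shows that the harm comes from column updates that keep reducing $\det B_k$. A large reduction may be desirable, for instance when $B_0$ is too large. We therefore limit only the cumulative reduction.

---

**Algorithm 4.1 -- Safeguarded Column Update**

Set $\omega_0=1$. In Algorithm 2.1, replace the column update by the following.

If $U^TAU$ is positive definite, compute $\rho_k=\det(U^TAU)/\det(U^T\bar B_{k+1}U)$. Otherwise set $\rho_k=0$.

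If $2\omega_k\rho_k\ge1$, apply (2.3) and set $\omega_{k+1}=2\omega_k\rho_k$.

Otherwise set $B_{k+1}=\bar B_{k+1}$ and $\omega_{k+1}=2\omega_k$.

---

Both determinants are available from the Cholesky factors of order $q$ used in (2.3). The test needs no further evaluations and no knowledge of $\mu$ or $L$. In practice one would store $\ln\omega_k$.

**Theorem 4.1.** Let $f$ be twice continuously differentiable with $0\preceq\nabla^2f\preceq LI$, let $x_*$ be a minimizer, and let Assumption 2.1(2) hold. Put $\Psi_0=\Psi\big(B_0/((q+1)L)\big)$ and

$$\Lambda_k=\frac{\alpha(1-\beta)\,e^{-\Psi_0/k}\,k}{2(q+1)L}.$$

For any choice of directions, the safeguarded method has the following properties.

(a) If $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$, then $\Delta_k\le R^2/\Lambda_k$.

(b) If $\nabla^2f\succeq\mu I$ with $\mu>0$, then $\Delta_k\le\Delta_0e^{-2\mu\Lambda_k}$.

(c) If in (b) the Hessian is also Lipschitz continuous on the level set of $x_0$, then only finitely many column updates are rejected.

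**Proof.** Scale $f$ and $B_0$ so that $(q+1)L=1$. The iterates and the ratios $\rho_k$ are unchanged. By (2.4) and (2.6), each complete iteration satisfies $\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-a_j+1$.

By construction $\omega_k\ge1$, and $\omega_k$ is $2^k$ times the product of the accepted ratios. So this product is at least $2^{-k}$. The determinant relations in (2.4) and (2.6) now give

$$0\le\Psi(B_k)\le\Psi_0+\sum_{j<k}\ln w_j+k\ln2 .$$

Hence $\alpha(1-\beta)\sum_{j<k}w_j\ge\Lambda_k$.

In case (a), convexity gives $\|g_j\|\ge\Delta_j/R$, so (2.7) implies

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\alpha(1-\beta)w_j}{R^2}.$$

Summation proves (a). Part (b) follows from (2.7) and $\|g_j\|^2\ge2\mu\Delta_j$.

For (c), make a linear change of variables so that $\nabla^2f(x_*)=I$. The method and the ratios $\rho_k$ are invariant under this change. By (b), the numbers $\epsilon_k=\|x_k-x_*\|+\|x_{k+1}-x_*\|$ are summable. The Hessian at $x_{k+1}$ and the mean Hessian along $s_k$ are both $I+O(\epsilon_k)$.

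By (2.5), the step update increases $\Psi$ by at most $O(\epsilon_k)$, and an accepted column update changes it by at most $O(\epsilon_k)-\Psi(U^T\bar B_{k+1}U)$. Hence the matrices $\bar B_k$ are bounded, and all the $\rho_k$ are bounded below by a positive constant. Moreover, the values $\Psi(U^T\bar B_{k+1}U)$ are summable over the accepted updates, so $\rho_k\ge3/4$ for all but finitely many of them.

It follows that $\omega_{k+1}\ge\frac32\omega_k$ for all large $k$. Thus $\omega_k\to\infty$, and the test is eventually always passed. □

Under the hypotheses of (c), the safeguarded method eventually coincides with Algorithm 2.1. It therefore inherits the superlinear convergence proved by Byrd, Schnabel, and Shultz [1988, Theorem 3.2], provided that the steplength 1 is used whenever it satisfies (2.1). Part (a) carries Powell's convergence theorem over to the safeguarded method. For the complexity of the BFGS method itself on convex functions, see Ding, Jin, Yang, and Zhou [2026].

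## 5. Summary and Directions for Future Research

We have shown that, in the worst case, the partial Hessian method does not lie between the BFGS method and Newton's method. For $1\le q\le n$ and $2q\ne n+1$, the largest exponent of $\kappa$ over all choices of directions is exactly $1+\min\{q,n-q+1\}$. The cyclic rule lowers this exponent by at most one when $2\le q\le n-1$. A test on one ratio of determinants per iteration restores a bound that is linear in $\kappa$.

We have not determined the exact exponent for the cyclic rule when $q<n$, nor the largest exponent when $2q=n+1$. For the cyclic rule with $2\le q\le n-1$, our bounds place it between $m$ and $m+1$.

Our examples have Hessians that change rapidly near the iterates, and the function depends on the length $N$ of the slow phase. They do not contradict superlinear convergence on any fixed smooth function, and we do not claim that they are typical. It would be useful to know how long the slow phase can last for a given Lipschitz constant of the Hessian.

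Byrd, Schnabel, and Shultz report one test problem, the variably dimensioned function, on which their method was much slower than the BFGS method. Whether the mechanism of Section 3 contributes to this, and whether Algorithm 4.1 helps there, are questions for computational study.

## 6. References

R. H. Byrd and J. Nocedal [1989], "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26, pp. 727-739.

R. H. Byrd, R. B. Schnabel, and G. A. Shultz [1988], "Parallel quasi-Newton methods for unconstrained optimization," Technical Report CU-CS-396-88, Department of Computer Science, University of Colorado at Boulder.

L. Ding, Q. Jin, J. Yang, and B. Zhou [2026], "On the complexity of BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009.

W. Gao and D. Goldfarb [2018], "Block BFGS methods," *SIAM Journal on Optimization* 28, pp. 1205-1231.

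F. Jarre and Ph. L. Toint [2016], "Simple examples for the failure of Newton's method with line search for strictly convex minimization," *Mathematical Programming* 158, pp. 23-34.

Q. Jin, R. Jiang, and A. Mokhtari [2024], "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," arXiv:2404.16731.

Q. Jin, A. Koppel, K. Rajawat, and A. Mokhtari [2022], "Sharpened quasi-Newton methods: faster superlinear rate and larger local convergence neighborhood," *Proceedings of the 39th International Conference on Machine Learning*.

C. Liu, C. Chen, and L. Luo [2023], "Symmetric rank-$k$ methods," arXiv:2303.16188.

W. F. Mascarenhas [2008], "Newton's iterates can converge to non-stationary points," *Mathematical Programming* 112, pp. 327-334.

M. J. D. Powell [1976], "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, R. Cottle and C. Lemke, eds., AMS, Providence, R.I., pp. 53-72.

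A. Rodomanov [2024], "Global complexity analysis of BFGS," arXiv:2404.15051.

A. Rodomanov and Yu. Nesterov [2021], "Greedy quasi-Newton methods with explicit superlinear convergence," *SIAM Journal on Optimization* 31, pp. 785-811.

R. B. Schnabel [1983], "Quasi-Newton methods using multiple secant equations," Technical Report CU-CS-247-83, Department of Computer Science, University of Colorado at Boulder.
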